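\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\numberwithin{equation}{section}

\title{Quadratic Discriminant Analysis by Projection\\ without Normality or a Known Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic discriminant analysis (QDA) on a one-dimensional projection has only $O(p)$ parameters, and was proposed for sample sizes $p<n<p^2$. We ask whether an efficient algorithm can realize this saving for non-Gaussian classes. We assume that the conditional class probability is an unknown monotone $1$-Lipschitz function of a score with mean absolute value at most $R$, whose quadratic part involves one projection. The feature distribution is otherwise arbitrary. The answer depends on the curvature $\kappa$, the size of the quadratic coefficient times the variance of the projection. We come within $\varepsilon$ of the Bayes error in polynomial time from $\tilde O(p\min\{(1+\kappa)^2,p\})$ observations. For any curvature, we do so in time $\exp\{\tilde O(1+p^2/n)\}$ as soon as $n$ reaches $\tilde O(p)$. Here $\tilde O$ hides a power of $\log(nR)/\varepsilon$. Conversely, when $p\le n\ll\kappa^2p$, polynomials of degree $o(p^2/n)$ cannot tell certain perfectly separable classes from identical ones. This is evidence, though not proof, that the sample size threshold and the running time below it are both optimal. Our classifiers are affine invariant, but they are not themselves projection rules.
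\end{abstract}

\section{Introduction}\label{sec:intro}

The choice between linear discriminant analysis (LDA) and QDA is usually explained by counting parameters. With $p$ features, a hyperplane needs about $p$ observations and a quadratic boundary needs about $p^2$. In between, one may regularize or correct the QDA rule \cite{Fri,YC}, or assume sparsity \cite{CZ,GW}. Wu and Hao \cite{WH} proposed to apply QDA on the best one-dimensional (1D) projection. This keeps the parameter count of LDA, needs no sparsity, and is affine invariant. A multi-group projection method is studied in \cite{WW}.

The consistency theorem of \cite{WH} is for fixed $p$. It concerns the global minimizer of a nonconvex Gaussian error formula, which need not be a good direction for non-Gaussian classes. One could minimize the training error instead. This needs only $O(p)$ observations for any distribution, by the bound on the Vapnik--Chervonenkis dimension in \cite{GJ}, but exhaustive search takes time exponential in $p$. Treating all products of features as new variables restores convexity \cite{BR}, and brings back $p^2$ parameters. So the motivating question remains: without normality, can the benefit of projection be obtained with a reasonable amount of computation?

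We study this question in a semiparametric model. The probability of class 1 is an unknown monotone $1$-Lipschitz function of an integrable score $a(\alpha^\sT x)^2+\beta^\sT x+b$. The deciding quantity is the curvature $\kappa=|a|\Var(\alpha^\sT X)$. It plays no role in the parameter count, but it governs the cost of computation. For fixed accuracy and up to logarithmic factors, $(1+\kappa)^2p$ observations suffice to approach the Bayes error in polynomial time. With fewer observations, down to about $p$, time exponential in $p^2/n$ suffices. A lower bound for low-degree polynomials matches both statements.

The scale of the score enters these bounds only through its logarithm. Thus the link may be almost a step function, and the features may be badly conditioned or heavy tailed. The efficient distribution-free methods for unknown monotone links that we know of \cite{Kal,KS,KKKS,GGKS} have guarantees polynomial in this scale. To our knowledge, the logarithmic dependence is new even for linear scores.

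\section{Classification by 1D Projection}\label{sec:method}

\subsection{A model for non-Gaussian data}

Let $(X,Y)\in\R^p\times\{0,1\}$ and $\eta(x)=\mathrm P(Y=1\mid X=x)$. A \emph{score} is a function
\begin{equation}\label{score}
t(x)=a(\alpha^\sT x)^2+\beta^\sT x+b .
\end{equation}
Its \emph{curvature} is $|a|\Var(\alpha^\sT X)$, taken to be $0$ if $a=0$. The 1D QDA rules are the signs of scores with $\beta$ parallel to $\alpha$. Our model is
\begin{equation}\label{model}
\eta(x)=g(t(x)),\qquad g\colon\R\to[0,1]\text{ nondecreasing and $1$-Lipschitz},
\end{equation}
with $g$ and $t$ unknown. Any other Lipschitz constant can be absorbed into $t$.

Two Gaussian classes satisfy \eqref{model}, with the logistic link, when their precision matrices differ by rank at most one. This covers Models 1--4 of \cite{WH}. Unlike normality, \eqref{model} survives selection of the sample by any rule that depends on $X$, and random flipping of labels at a constant rate below $1/2$.

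We observe $n\ge2$ independent copies of $(X,Y)$. Fix $\varepsilon\in(0,1/2)$, $R\ge2$ and $\kappa\in[0,\infty]$, and let $\ell(y,u)=\log(1+e^u)-yu$ be the logistic loss. We call a randomized estimator $\hat\eta$ \emph{$(\varepsilon,\kappa,R)$-accurate} if the following hold for every distribution of $(X,Y)$ and every score $t$ with curvature at most $\kappa$ and $\E|t(X)|\le R$.
\begin{enumerate}
\item[(i)] If \eqref{model} holds, then $\E|\hat\eta(X)-\eta(X)|\le\varepsilon$.
\item[(ii)] Whether or not \eqref{model} holds, $\E\,\ell(Y,\logit\hat\eta(X))\le\E\,\ell(Y,t(X))+\varepsilon$.
\end{enumerate}
The expectations include the training sample. By the usual plug-in inequality, (i) implies that the rule $1\{\hat\eta>1/2\}$ is within $2\varepsilon$ of the Bayes error.

\subsection{Method and computation}

To predict at a new point, we pool it with the training points and shuffle them, obtaining $x_1,\dots,x_N$ with $N=n+1$. We identify a function with its vector of values on the pool. For $U\subset[N]$, write $\|t\|_U=\sum_{i\in U}|t_i|$ and $\ip zt_U=\sum_{i\in U}z_it_i$. For a large absolute constant $C_0$, set
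\[
\delta=\frac1{\lceil C_0/\varepsilon^2\rceil},\qquad \rho=\delta^7,\qquad R'=\frac{2NR}{\delta},\qquad J=\Big\lceil\frac4\rho\log(2R')\Big\rceil .
\]
The relevant scores lie in
\[
\cT=\{t=\pm f^2+l:\ f,l\text{ affine},\ \|f\|_2^2\le\kappa N/\delta,\ \|t\|_1\le R'N\}\subset\R^N .
\]

We need computable upper bounds on the correlation of a vector with a score, which are small when the vector is pure noise. To obtain them we allow a few points to be discarded, in several alternative ways. A \emph{scheme of size $M$} assigns to each $U\subset[N]$ a list of at most $M$ pairs $(U',\psi)$ such that:
\begin{enumerate}
\item[(S1)] $U'\subset U$ and $|U\setminus U'|\le N/J^2$;
\item[(S2)] $\psi$ is a seminorm on $\R^{U'}$, and $\E\psi(G)\le J^{-30}$ for a standard normal vector $G$;
\item[(S3)] each $t\in\cT$ is \emph{covered} by some pair in the list, meaning that $|\ip zt_{U'}|\le\psi(z)(\|t\|_{U'}+N)$ for all $z$.
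\end{enumerate}
A scheme uses no labels. We construct two schemes in the appendix.

Algorithm~\ref{alg} maintains fitted probabilities $q\in[0,1]^N$. Divide $[0,1]$ into intervals of length $\delta^3$. The indices whose $q_i$ lie in one interval form a \emph{cell}, and the midpoint of the interval is its \emph{center}. Labels are read in \emph{blocks}. Each new block contains each index not drawn before with probability $J^{-16}$, independently.

\begin{algorithm}[ht]
\caption{Calibration against projected quadratic scores}\label{alg}
Start with $q=\one/2$. Repeat steps 1--3 for at most $J^8+1$ rounds.
\begin{enumerate}
\item Draw blocks $F_1,\dots,F_{J+1}$, and put $z^j_i=J^{16}(y_i-q_i)1\{i\in F_j\}$.
\item For each cell, let $U_0$ consist of its indices not drawn in earlier rounds. For $j=1,\dots,J$, branch over all pairs $(U_j',\psi)$ in the list of $U_{j-1}$, and compute
\begin{align*}
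h^j&=\arg\min\{\|h\|_2:\ h\in[-1,1]^{U_j'},\ \psi(z^j-h)\le\rho/4\},\\
U_j&=\{i\in U_j'\setminus F_j:\ |h^j_i|\le\rho/4\}.
\end{align*}
Take $h^j=0$ if the program is infeasible. Every $h^j$ on every branch, extended by zero, is a \emph{candidate}.
\item Find the candidate $h$ that maximizes $\ip{z^{J+1}}h$. Stop if the maximum is below $3N/(4J^4)$. Otherwise replace $q$ by $q+h/(2J^4)$, clipped to $[0,1]$.
\end{enumerate}
Return the center of the new point's cell, clipped to $[\delta,1-\delta]$. If the new point is ever drawn into a block, return $1/2$ instead.
\end{algorithm}

Step 2 removes the polynomial dependence on $R$. If $h^j$ is large, it improves the fit. If it is small while the residuals are still correlated with a score, then its few large coordinates carry a fixed share of the $\ell_1$ norm of that score. Discarding them shrinks the norm geometrically.

Our schemes depend on the features only through the value vectors of affine and quadratic functions, so the method is affine invariant. Running times count real arithmetic operations per prediction; see Appendix~\ref{app:convex} for the convex programs.

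\section{Theoretical Properties}\label{sec:theory}

Put $\Lambda=\log(nR)/\varepsilon$. The letter $C$ denotes absolute constants. The estimators may use $\varepsilon$, $\kappa$ and $R$.

\begin{theorem}\label{thm:poly}
If $n\ge\Lambda^Cp\min\{(1+\kappa)^2,p\}$, there is an affine invariant $(\varepsilon,\kappa,R)$-accurate estimator whose running time is polynomial in $n$.
\end{theorem}

For bounded curvature, the sample size is that of LDA up to the factor $\Lambda^C$. The next theorem has no restriction on the curvature.

\begin{theorem}\label{thm:sub}
If $n\ge\Lambda^Cp$, there is an affine invariant $(\varepsilon,\infty,R)$-accurate estimator with running time $\exp\{\Lambda^C(1+p^2/n)\}$.
\end{theorem}

For the lower bound, let $\kappa\ge8$ and $\gamma=2/\kappa$. Draw $\alpha$ uniformly from the unit sphere. Given $\alpha$, generate $n$ independent observations by
\begin{equation}\label{hard}
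Z=\sigma\{1+(2Y-1)\gamma V\},\qquad X=Z\alpha+(I-\alpha\alpha^\sT)G .
\end{equation}
Here $Y$ is a fair bit, $\sigma$ is a fair sign, $V$ is uniform on $[1,2]$, and $G\sim\mathcal N(0,I)$, all independent. The score $t(x)=\{(\alpha^\sT x)^2-1\}/\gamma$ satisfies $1\le(2Y-1)t(X)\le5$, and its curvature is at most $\kappa$. So, given $\alpha$, model \eqref{model} holds with $R=5$ and the Bayes error is zero.

Let $\mathbb P$ be the law of this sample. Let $\mathbb Q$ be the law of a sample in which $X\sim\mathcal N(0,I)$ is independent of the fair bit $Y$. Any classifier with error bounded below $1/2$ under $\mathbb P$ distinguishes the two laws, by predicting one more label.

\begin{theorem}\label{thm:lower}
Let $p\to\infty$ with $n\ge p$, $n=o(\kappa^2p)$ and $D=o(p^2/n)$. Then
\[
|\E_{\mathbb P}F-\E_{\mathbb Q}F|\le o(1)\,(\Var_{\mathbb Q}F)^{1/2},
\]
uniformly over statistics $F$ that are polynomials of degree at most $D$ in the features, with coefficients depending arbitrarily on the labels.
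\end{theorem}

The three theorems give the following picture of the range $p<n<p^2$.

\begin{corollary}
Fix $\varepsilon$, $1<u<2$ and $v>0$. Let $n\asymp p^u$, $\kappa=p^v$ and $5\le R\le p^{O(1)}$, with $p$ large. If $u>1+2v$, then $(\varepsilon,\kappa,R)$-accuracy is attainable in polynomial time. If $u<1+2v$, it is attainable in time $\exp(p^{2-u+o(1)})$, and the conclusion of Theorem~\ref{thm:lower} holds for every $D=o(p^{2-u})$.
\end{corollary}

Failure of degree $D$ is commonly read as evidence that time about $e^D$ is needed \cite{KWB}. On that reading, for $v<1/2$ the cost jumps at the threshold from polynomial to $\exp(p^{1-2v+o(1)})$. The reading is a heuristic with known exceptions \cite{BHJK}, and we claim no lower bound for all algorithms.

Two complements follow. The first drops the requirement that all level sets of $\eta$ come from one score. It assumes instead that, for every choice of prior probabilities, some quadratic rule on the same projection is Bayes. The price is a polynomial dependence on the Lipschitz constant.

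\begin{proposition}\label{prop:cross}
Suppose $\eta(X)=g(Z)$, where $Z=\alpha^\sT X-b$ and $\E Z^2\le1$. Suppose $g$ is $L$-Lipschitz for a given $L\ge1$, and $g-c$ changes sign at most twice for every $c$. If $n\ge(L\log n/\varepsilon)^Cp$ and $n\ge3$, a polynomial-time estimator achieves $\E|\hat\eta(X)-\eta(X)|\le\varepsilon$.
\end{proposition}

The second concerns separable classes, for which one convex program suffices. Write $\tilde x=(x^\sT,1)^\sT$, and let $H$ be the span of the training vectors $\tilde x_i$ of class 0. Given $\gamma\in(0,1]$, maximize $\log\det B$ over positive definite quadratic forms $B$ on $H$, subject to
\begin{equation}\label{logdet}
B(\tilde x_i)\le1+\gamma/2\ \text{ if }y_i=0,\qquad B(\tilde x_i)\ge1+3\gamma/2\ \text{ if }y_i=1,\ \tilde x_i\in H .
\end{equation}
Assign $x$ to class 0 exactly when $\tilde x\in H$ and $B(\tilde x)\le1+\gamma$.

\begin{proposition}\label{prop:sep}
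Suppose that for some $\alpha$ and $b$, almost surely, $|\alpha^\sT X-b|\le1$ in class 0 and $|\alpha^\sT X-b|\ge1+\gamma$ in class 1. Then the expected error of this rule is at most $21(p+1)/\{\gamma^2(n+1)\}$.
\end{proposition}

No moment condition is needed. Example \eqref{hard} satisfies the assumption, so it is classified consistently in polynomial time when $n/(\kappa^2p)\to\infty$. Hence the condition $n=o(\kappa^2p)$ in Theorem~\ref{thm:lower} has the exact order for that example.

\section{Discussion}\label{sec:discussion}

In model \eqref{model}, projection saves observations without any Gaussian assumption, and the curvature determines how much computation our methods need to obtain the saving. The results are theoretical. The exponent $C$ is very large, and only the rule of Proposition~\ref{prop:sep} is practical as stated. Algorithm~\ref{alg} does not estimate $\alpha$. Outside the model, Theorems~\ref{thm:poly} and~\ref{thm:sub} control the logistic risk, not the classification error relative to the best projection.

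Several ingredients come from earlier work. Refining the level sets of a predictor, and the correlation between a score and a monotone function of it, go back to Kalai \cite{Kal}. Our outer loop is a form of multicalibration \cite{HKRR}, which was applied to single-index models in \cite{GGKS}. The program for $h^j$ resembles the Dantzig selector \cite{CT}. Removing points of high leverage at a logarithmic cost comes from work on noisy halfspaces \cite{BFKV,DV}. For linear logistic regression, a logarithmic dependence on the scale was obtained in \cite{FKLMS}.

Sum-of-squares relaxations were used to bound generalization error in tensor completion \cite{BM,FR}. Tradeoffs between time and sample size of the same shape as Theorem~\ref{thm:sub} are known for refuting random and semirandom constraint systems \cite{RRS,GKM}. Our use of the dimension of tensor powers follows an idea of Barvinok \cite{Bar}, and Lemma~\ref{lem:cont} is a simple container argument in the spirit of \cite{BMS,ST}. The new steps are to certify correlations relative to the $\ell_1$ norm of the score on an arbitrary design, and to combine this with the discarding rule of step 2.

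Example \eqref{hard} is a labeled version of the hidden-direction models of \cite{DKS,DDW,MW}. A gap between $p$ and $p^2$ is conjectured for clustering in \cite{DDW}, and our Hermite calculation is the standard one from \cite{MW}. Log-determinant and barrier regularization appear in \cite{DKJSD,AHR}; we combine them with the classical leave-one-out argument.

It would be interesting to remove the dependence on $R$ altogether, and to find a practical method with the guarantee of Theorem~\ref{thm:poly}.

\appendix
\section{Appendix}

We use throughout that $\delta\le1/16$, $\rho\ge5/J$ and $J\le\Lambda^C$. There are at most $\delta^{-3}\le J/5$ cells and at most $2J^9$ blocks.

\subsection{Calibration and Accuracy of Algorithm~\ref{alg}}

We analyze the \emph{ideal run}, in which the label of the new point may also be read. It agrees with the actual run unless that point is drawn, which has probability at most $2J^{-7}\le\rho$. The position of the new point is uniform and independent of the shuffled sample and the blocks. Hence, in the ideal run, its expected loss equals the expected average loss over the pool.

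In the next lemma we condition on $x_1,\dots,x_N$. The labels are then independent with means $\eta_i$.

\begin{lemma}\label{lem:cal}
Suppose the algorithm uses a scheme of size $M$, and $N\ge J^{42}(1+\log M)$. Fix $\cT_0\subset\cT$ with at most $J$ elements. With probability at least $1-\rho$, the final $q$ has the following property. For every cell $A$ with center $c$ and every $t\in\cT_0$, there is $A'\subset A$ with
\begin{equation}\label{cal}
|A\setminus A'|\le\rho N,\qquad\ip{\eta-c\one}t_{A'}\le2\delta^3\|t\|_{A'}+\rho N .
\end{equation}
\end{lemma}

\begin{proof}
Write $r=\eta-q$ and $\zeta=J^{-4}$. For each round, cell and $t\in\cT_0$, single out the branch that always selects the first pair covering $t$. We claim that each of the following fails with probability at most $1/J$.
\begin{enumerate}
\item[(a)] At most $\zeta N/8$ indices are drawn in all.
\item[(b)] At every step of these branches, $\psi(z^j-r)\le\rho/8$.
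\item[(c)] In every round and for every candidate $h$, $\ip{z^{J+1}}h$ is within $\zeta N/8$ of its mean given the earlier blocks and their labels.
\end{enumerate}

The expected number of drawn indices is at most $2J^{-7}N$, so (a) follows from Markov's inequality.

For (b), condition on the blocks before $F_j$ and their labels. This fixes $(U_j',\psi)$, and $U_j'$ contains no index drawn before. On $U_j'$, the coordinates of $z^j$ are independent, have means $r_i$, and are bounded by $J^{16}$. Let $\sigma$ be a vector of fair signs. Symmetrization, contraction and Gaussian comparison \cite{LT} give
\[
\E\psi(z^j-r)\le2J^{16}\E\psi(\sigma)\le2J^{16}\sqrt{\pi/2}\,\E\psi(G)\le3J^{-14}.
\]
Each step therefore fails with probability at most $5J^{-13}$, and there are at most $J^{11}$ steps to consider.

For (c), a round has at most $J^2M^J$ candidates. Hoeffding's inequality bounds the total failure probability by $4J^{10}M^J\exp(-NJ^{-40}/128)\le1/J$.

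Assume (a)--(c), which hold together with probability at least $1-3/J\ge1-\rho$. By (a) and (c), $|\ip{z^{J+1}}h-\ip rh|\le\zeta N/4$ for every candidate. So each update uses an $h$ with $\ip rh\ge\zeta N/2$, and lowers $\|r\|_2^2$ by at least
\[
\zeta\ip rh-\zeta^2N/4\ge\zeta^2N/4 .
\]
Initially $\|r\|_2^2\le N/4$. Thus there are at most $J^8$ updates, and the algorithm ends by its stopping rule. In the last round, every candidate has $\ip rh<\zeta N$.

Consider the branch of $(A,t)$ in that round. By (b), $r$ is feasible in the program for $h^j$. Since $h^j$ is the projection of the origin on a convex set containing $r$,
\[
\|h^j\|_2^2\le\ip r{h^j}<\zeta N,\qquad\psi(h^j-r)\le\rho/2 .
\]
At most $16\zeta N/\rho^2$ indices have $|h^j_i|>\rho/4$. By (a) and (S1), for every $j$,
\[
|A\setminus U_j'|\le(\zeta/8+1/J+16J\zeta/\rho^2)N\le\rho N .
\]

Suppose that $\ip rt_{U_j'}>\rho(\|t\|_{U_j'}+N)$ for all $j\le J$. By (S3), $\ip{h^j}t\ge(\rho/2)(\|t\|_{U_j'}+N)$. The sum of $|t_i|$ over the indices with $|h^j_i|>\rho/4$ is then at least $(\rho/4)(\|t\|_{U_j'}+N)$. Hence
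\[
\|t\|_{U_j}+N\le(1-\rho/4)(\|t\|_{U_{j-1}}+N).
\]
Iterating gives $N\le(1-\rho/4)^J\,2R'N<N$, a contradiction. So some $A'=U_j'$ satisfies $\ip rt_{A'}\le\rho(\|t\|_{A'}+N)$. Since $|q_i-c|\le\delta^3$ on $A$, \eqref{cal} follows.
\end{proof}

\begin{lemma}\label{lem:acc}
If every pool has a scheme of size $M$, and $N\ge J^{42}(1+\log M)$, then Algorithm~\ref{alg} is $(\varepsilon,\kappa,R)$-accurate.
\end{lemma}

\begin{proof}
Fix a score $t$ as in the definition. Write $t=\pm f^2+l$, where $f(x)=|a|^{1/2}\alpha^\sT x$, centered at its mean if $\kappa<\infty$. By Markov's inequality, with probability at least $1-2\delta$ we have $\|f\|_2^2\le\kappa N/\delta$ and $\|t\|_1\le RN/\delta$. In that case $t-\tau\one\in\cT$ whenever $|\tau|\le RN/\delta$. We apply Lemma~\ref{lem:cal} with $\cT_0$ consisting of $\pm\one$ and one vector $t-\tau_c\one$ for each center $c$, specified below. Assume that its conclusion holds.

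Cells with fewer than $\delta^4N$ points contain at most $\delta N$ points together. Let $A$ be any other cell, so that $\rho N\le\delta^3|A|$. Applying \eqref{cal} to $\pm\one$ gives
\begin{equation}\label{mean}
\Big|\sum_{i\in A}(\eta_i-c)\Big|\le4\delta^3|A|\le\delta|A| .
\end{equation}

\emph{Proof of (i).} Choose $\tau_c\in[\min_it_i,\max_it_i]$ with $g(\tau_c)=c$ if possible, and $\tau_c=0$ otherwise. Let $A_\pm=\{i\in A:\pm(\eta_i-c)\ge\delta\}$. We show that one of these sets has at most $2\delta|A|$ points.

Suppose not. Then $g(\tau_c)=c$ by continuity. Put $s=t-\tau_c\one$ and take $A'$ from \eqref{cal}. Both $A_+\cap A'$ and $A_-\cap A'$ have at least $\delta|A|$ points. Let $S$ be the sum of $|s_i|$ over their union. The Lipschitz condition gives $\pm s_i\ge\delta$ on $A_\pm$, so $S\ge2\delta^2|A|$.

By monotonicity, every other $s_i$ in the cell lies between the values on $A_-$ and those on $A_+$. It therefore satisfies $|s_i|\le S/(\delta|A|)$, and so $\|s\|_{A'}\le2S/\delta$. All products $(\eta_i-c)s_i$ are nonnegative. Now \eqref{cal} gives
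\[
\delta S\le\ip{\eta-c\one}s_{A'}\le4\delta^2S+\delta^3|A|\le(4\delta^2+\delta/2)S,
\]
which is impossible.

Thus either the positive or the negative parts of $\eta_i-c$ sum to at most $3\delta|A|$. By \eqref{mean}, $\sum_{i\in A}|\eta_i-c|\le7\delta|A|$. Adding the small cells, the clipping and the exceptional events gives $\E|\hat\eta(X)-\eta(X)|\le12\delta\le\varepsilon$.

\emph{Proof of (ii).} The actual run never reads the new label, and $\ell$ is affine in $y$. So we may replace that label by $\eta(X)$. Every possible prediction has loss at most $\log(1/\delta)$. If $c\notin[\delta,1-\delta]$, then \eqref{mean} bounds the average loss on $A$ by $2\delta\log(1/\delta)+2\delta$.

For $c\in[\delta,1-\delta]$, take $\tau_c=\logit c$ and $s=t-\tau_c\one$. Then
\[
\ell(\eta_i,\tau_c)-\ell(\eta_i,t_i)=(\eta_i-c)s_i-\phi(s_i),\qquad\phi(u)=\log(1-c+ce^u)-cu .
\]
We have $\phi(u)\ge\max\{0,\delta|u|-\log(1/\delta)\}\ge2\delta^3|u|-2\delta^2\log(1/\delta)$. By \eqref{cal}, the excess loss on $A'$ totals at most $\rho N+2\delta^2\log(1/\delta)|A|$. The loss of $t$ is nonnegative, so the omitted points, the small cells and the exceptional events add $O(\delta\log(1/\delta))$ to the expected average excess loss. The total is at most $\varepsilon$ when $C_0$ is large.
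\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

We construct a scheme of size one. If $(1+\kappa)^2\le p$, let $\cL\subset\R^N$ be the space of affine functions and put $\kappa'=\kappa/\delta$. Otherwise let $\cL$ be the space of polynomials of degree at most two and put $\kappa'=0$. In both cases, each $t\in\cT$ can be written as $\pm f^2+l$ with
\[
f,l\in\cL,\qquad\|f\|_2^2\le\kappa'N,\qquad\|l\|_2\le(R'+\kappa')N .
\]
Let $d=\dim\cL$, and let $u_i\in\R^d$ be the rows of a matrix whose columns are an orthonormal basis of $\cL$. Set
\[
\mu=\{(R'+\kappa')N\}^{-2},\qquad\lambda=\frac{J^2d\log(1+1/\mu)}N,\qquad\Sigma_U=\mu I+\sum_{i\in U}u_iu_i^\sT .
\]

Starting from $U$, repeatedly delete the first index with $u_i^\sT\Sigma_U^{-1}u_i>\lambda$, updating $\Sigma_U$ each time. A deletion multiplies $\det\Sigma_U$ by $1-u_i^\sT\Sigma_U^{-1}u_i\le e^{-\lambda}$. The determinant stays between $\mu^d$ and $(1+\mu)^d$, so the final set $U'$ satisfies (S1).

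Write $\Sigma=\Sigma_{U'}$ and $v_i=\Sigma^{-1/2}u_i$. With all indices ranging over $U'$, we have $\|v_i\|_2^2\le\lambda$ and $\sum_iv_iv_i^\sT\preceq I$. Define
\[
\psi(z)=(1+\kappa')\max_j\Big|\sum_iz_iv_i^\sT v_j\Big|+2\kappa'\Big\|\sum_iz_iv_iv_i^\sT\Big\|_{\rm op}+\frac{\|z\|_2}N .
\]

To check (S3), write $l_i=u_i^\sT w$ with $\|w\|_2=\|l\|_2$. Expanding $u_i^\sT\Sigma^{-1}\Sigma w$ gives
\[
l_i=\sum_{j\in U'}l_j\,v_i^\sT v_j+e_i,\qquad e_i=\mu\,v_i^\sT\Sigma^{-1/2}w .
\]
Here $\sum_ie_i^2\le\mu\|w\|_2^2\le1$, and $\|l\|_{U'}\le(1+\kappa')(\|t\|_{U'}+N)$. So the first and third terms of $\psi$ account for $\ip zl_{U'}$. Since $\Sigma\preceq2I$, we can write $f_i=v_i^\sT w'$ with $\|w'\|_2^2\le2\kappa'N$. So the second term accounts for $\ip z{f^2}_{U'}$.

For (S2), each $\sum_iG_iv_i^\sT v_j$ has variance at most $\lambda$. For symmetric $d\times d$ matrices $A_i$, Theorem 4.1.1 of \cite{Tro} gives
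\[
\E\Big\|\sum_iG_iA_i\Big\|_{\rm op}\le\Big\{2\Big\|\sum_iA_i^2\Big\|_{\rm op}\log(2d)\Big\}^{1/2}.
\]
With $A_i=v_iv_i^\sT$ we have $\sum_iA_i^2\preceq\lambda I$. Therefore
\[
\E\psi(G)\le(1+3\kappa')\sqrt{2\lambda\log(2N)}+N^{-1/2}.
\]
Under the assumed sample size, this is at most $J^{-30}$, and $N\ge J^{42}$. Lemma~\ref{lem:acc} gives accuracy. There is no branching and $J\le n$, so the running time is polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

Let $\mathcal V\supset\cT$ be the set of value vectors of the functions $(u^\sT x)(v^\sT x)+\beta^\sT x+b$. Fix an integer $1\le D\le p$ and $\theta\in(0,1/32)$, to be chosen later. Put $\chi=(32\theta)^{1/4}$.

For $U\subset[N]$, let $W_j\subset\R^{U^j}$ be the span of the tensors $(t|_U)^{\otimes j}$, $t\in\mathcal V$. For a tuple $S=(i_1,\dots,i_j)$, write $t_S=t_{i_1}\cdots t_{i_j}$. This is a polynomial of degree at most $2j$ in the $3p+1$ parameters, and $W_j$ is the column space of the matrix of its coefficients. In particular,
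\begin{equation}\label{dim}
\dim W_D\le\binom{3p+1+2D}{2D}\le\Big(\frac{3ep}D\Big)^{2D}=:k .
\end{equation}

Let $\lambda(S)$ be the diagonal entry at $S$ of the orthogonal projection on $W_j$. It does not depend on the order of $S$. Let $m(S)$ be the product of the factorials of the multiplicities in $S$. The space $W_j$ consists of symmetric tensors, and $W_{2D}\subset W_D\otimes W_D$. Comparing projections gives
\begin{equation}\label{lev}
\lambda(S)\le m(S)/j!,\qquad\lambda(S)\le\lambda(T)\lambda(T'),
\end{equation}
the latter whenever $S\in U^{2D}$ is split into subtuples $T,T'$ of length $D$.

For a tuple $T$ of length at most $D$, let $\Gamma(T)$ be the sum of $\lambda(S)$ over the $S\in U^D$ that begin with $T$. Then $\Gamma(\emptyset)\le k$. For $T$ of length less than $D$, define the \emph{container}
\[
\mathcal C(T)=\{i\in U:\Gamma(T,i)>\Gamma(T)/K\},\qquad K=\frac{Dk^{1/D}}{2\theta}=\frac{9e^2p^2}{2\theta D}.
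\]
Since $\sum_i\Gamma(T,i)=\Gamma(T)$, a container has at most $K$ elements. Call a probability vector $\nu$ on $U$ \emph{spread} if $\max_i\nu_i\le1/D$ and every container has $\nu$-mass at most $\theta$.

\begin{lemma}\label{lem:cont}
If $\nu$ is spread, then $\big(\sum_{S\in U^{2D}}\sqrt{\lambda(S)}\,\nu_S\big)^2\le\chi^{4D}/(2D)!$.
\end{lemma}

\begin{proof}
Draw $S=(i_1,\dots,i_{2D})$ with independent entries from $\nu$. Start with $T=\emptyset$ and scan $S$ in order until $T$ has length $D$. Skip $i_j$ if it belongs to the current $\mathcal C(T)$, and append it to $T$ otherwise. Each skip has conditional probability at most $\theta$. If $T$ is not completed, at least $D$ entries were skipped. This has probability at most $\binom{2D}D\theta^D\le(4\theta)^D$.

If $T$ is completed, then $\lambda(T)=\Gamma(T)\le k/K^D$. Let $T'$ be the rest of $S$. By \eqref{lev},
\[
(2D)!\,\lambda(S)\le\frac{(2D)!}{D!}\,\frac k{K^D}\,m(T')\le(4\theta)^Dm(S).
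\]
In all cases $(2D)!\,\lambda(S)\le m(S)$. Hence $\E\{(2D)!\,\lambda(S)/m(S)\}\le2(4\theta)^D$.

Next, $m(S)=\prod_j(1+\#\{l<j:i_l=i_j\})$. Given the earlier entries, the $j$th factor has mean at most $1+(j-1)/D$. These $2D$ bounds have average less than $2$, so $\E m(S)\le4^D$. The Cauchy--Schwarz inequality now gives $(2D)!\,(\E\sqrt{\lambda(S)})^2\le2(16\theta)^D\le\chi^{4D}$.
\end{proof}

We next define a seminorm. Let $\Pi$ be the projection on $W_{2D}$. Consider the linear functionals $\tilde\E$ on polynomials of degree at most $4D$ in $f\in\R^U$ with $\tilde\E1=1$ and $\tilde\E P^2\ge0$ for $\deg P\le2D$. The matrix $B_{SS'}=\tilde\E f_Sf_{S'}$, indexed by $U^{2D}$, is positive semidefinite. Call $\tilde\E$ \emph{feasible} if
\begin{equation}\label{sdp}
\sum_{S,S'}\sqrt{\lambda(S)\lambda(S')}\,|B_{SS'}|\le\frac{\chi^{4D}}{(2D)!},\qquad\tr\{(I-\Pi)B\}\le\frac{\chi^{4D}}{N^{2D}} .
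\end{equation}
Let $\psi_0(z)$ be the supremum of $\tilde\E\ip zf$ over feasible $\tilde\E$. This is a semidefinite program of size $N^{O(D)}$. Feasibility is preserved by $f\mapsto-f$, so $\psi_0$ is a seminorm; its finiteness follows from the next proof.

If $t\in\mathcal V$ and $(|t_i|/\|t\|_U)_{i\in U}$ is spread, Lemma~\ref{lem:cont} shows that evaluation at $t/\|t\|_U$ is feasible. In that case
\begin{equation}\label{cover}
|\ip zt_U|\le\psi_0(z)\|t\|_U\quad\text{for all }z .
\end{equation}

\begin{lemma}\label{lem:width}
For every $U$, $\E\psi_0(G)\le8\chi\sqrt{\log N}$.
\end{lemma}

\begin{proof}
Let $\xi=(G+\mathrm iG')/\sqrt2$, where $G'$ is an independent copy of $G$, and put $\Xi=\xi^{\otimes2D}$. Nonnegative univariate polynomials are sums of squares. Applying this to $u^{4D}$ minus a tangent line gives the first inequality below, and the binomial theorem gives the second:
\[
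\big(\tilde\E\ip{\operatorname{Re}\xi}f\big)^{4D}\le\tilde\E\ip{\operatorname{Re}\xi}f^{4D}\le\tilde\E\big(\ip{\operatorname{Re}\xi}f^2+\ip{\operatorname{Im}\xi}f^2\big)^{2D}=\Xi^*B\Xi .
\]
Let $Z$ be the maximum of $|(\Pi\Xi)_S|/\sqrt{\lambda(S)}$ over the $S$ with $\lambda(S)>0$. The other coordinates of $\Pi\Xi$ vanish. Splitting $\Xi=\Pi\Xi+(I-\Pi)\Xi$ and using \eqref{sdp}, we obtain
\[
\Xi^*B\Xi\le2\chi^{4D}\big\{Z^2/(2D)!+\|\xi\|_2^{4D}/N^{2D}\big\}.
\]
Consequently,
\begin{equation}\label{psibound}
\psi_0(G)\le2\chi\big\{(Z^2/(2D)!)^{1/(4D)}+\|\xi\|_2/\sqrt N\big\}.
\end{equation}

Distinct monomials in $\xi$ are orthogonal, and $\E|\xi_i|^{2j}=j!$. Hence $\E\,\xi^{\otimes j}(\xi^{\otimes j})^*$ is $j!$ times the projection on symmetric tensors. For a real unit vector $w$ and an integer $r\ge1$, it follows that
\[
\E|\ip w\Xi|^{2r}=\E|\ip{w^{\otimes r}}{\xi^{\otimes2Dr}}|^2\le(2Dr)!\le r^{2Dr}\{(2D)!\}^r .
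\]
Row $S$ of $\Pi$ has norm $\sqrt{\lambda(S)}$, so $\E(Z^2/(2D)!)^r\le N^{2D}r^{2Dr}$. Take $r=\lceil\log N\rceil$. By Jensen's inequality, the two terms in braces in \eqref{psibound} have means at most $\sqrt{er}$ and $1$. This proves the lemma.
\end{proof}

\noindent\textbf{Construction of the scheme.}
A \emph{move} deletes from the current set either one index or one container. Containers are recomputed after each move. The list of $U$ consists of all sets $U'$ reachable by at most
\[
I_1=\lceil D\log(R'N)\rceil\ \text{ index moves and }\ I_2=\lceil\theta^{-1}\log(R'N)\rceil\ \text{ container moves}.
\]
Each $U'$ is paired with $\psi(z)=\psi_0(z)+\|z\|_2/N$, where $\psi_0$ is built on $U'$.

Fix $t\in\cT$. Suppose that on the current set $\|t\|_U>1$ and $|t|/\|t\|_U$ is not spread. Then some index move multiplies $\|t\|_U$ by less than $1-1/D$, or some container move multiplies it by less than $1-\theta$. Initially $\|t\|_U\le R'N$, so this process stops within the allowed numbers of moves. At the end, either \eqref{cover} holds, or $\|t\|_{U'}\le1$ and $|\ip zt_{U'}|\le\|z\|_2$. This proves (S3).

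Choose $\theta$ so that $8\chi\sqrt{\log N}=J^{-30}/2$; then $1/\theta\le\Lambda^C$. Lemma~\ref{lem:width} gives (S2) once $N\ge4J^{60}$. An index move is specified by one index, and a container move by fewer than $D$ indices. Thus
\[
|U\setminus U'|\le I_1+I_2K\le\Lambda^C(D+p^2/D),\qquad\log M\le C(I_1+DI_2)\log N\le\Lambda^CD .
\]
Since $D\le p^2/D$, there is an absolute constant $C_1$ such that (S1), (S2) and the hypothesis of Lemma~\ref{lem:acc} all hold when $N\ge\Lambda^{C_1}p^2/D$. Take $D=\lceil\Lambda^{C_1}p^2/N\rceil$, which is at most $p$ under the assumed sample size. The estimator is then accurate, and its running time is
\[
J^CM^JN^{O(D)}\le\exp\{\Lambda^C(1+p^2/n)\}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $h_j$ and $H_{\mathbf k}$ be the orthonormal Hermite polynomials in one and several variables. Put $a_j(y)=\E\{h_j(Z)\mid Y=y\}$ and $c_j=\{a_j(0)^2+a_j(1)^2\}/2$. Comparing coefficients in the generating function $\exp(w^\sT X-\|w\|_2^2/2)$ gives, for one observation,
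\[
\E\{H_{\mathbf k}(X)\mid Y=y,\alpha\}=a_{|\mathbf k|}(y)\sqrt{|\mathbf k|!/\mathbf k!}\;\alpha^{\mathbf k}.
\]
Expand $F$ in Hermite polynomials of all the features, with coefficients depending on the labels. The labels have the same law under $\mathbb P$ and $\mathbb Q$, so the terms of degree zero cancel. The Cauchy--Schwarz inequality and the multinomial theorem give $|\E_{\mathbb P}F-\E_{\mathbb Q}F|^2\le\Delta\Var_{\mathbb Q}F$, where
\[
\Delta=\sum_{d=1}^D\E\ip\alpha{\alpha'}^d\sum_{j_1+\dots+j_n=d}c_{j_1}\cdots c_{j_n}
\]
and $\alpha'$ is an independent copy of $\alpha$.

We have $c_0=1$, and $c_j=0$ for odd $j$. Since $|Z^2-1|\le5\gamma$, we have $c_2\le13\gamma^2$. Cram\'er's inequality $|h_j(z)|\le1.09e^{z^2/4}$ and $|Z|\le3/2$ give $c_j\le4$ for all $j$. So for any $0<u\le1/2$, the inner sum at $d=2j$ is at most
\[
u^{-j}\Big(\sum_{i\ge0}c_{2i}u^i\Big)^n\le u^{-j}\exp\{n(13\gamma^2u+8u^2)\}.
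\]
Also $\E\ip\alpha{\alpha'}^{2j}\le(2j-1)!!/p^j\le(j/p)^j$.

The assumptions imply that $n\gamma^2/p$, $nD/p^2$ and $D/p$ tend to zero. Choose $A\to\infty$ so slowly that $AD/p\le1/2$ and $13An\gamma^2/p+8A^2nD/p^2\le1$. With $u=Aj/p$, the term $d=2j$ is at most $(e/A)^j$. Therefore $\Delta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:cross}}

Use the estimator of Theorem~\ref{thm:poly} with $\kappa=1$, $R=4$ and accuracy $\varepsilon/L$. For each center $c$, there are at most two zeros $b_j$ of $g-c$ and a choice of sign such that
\[
t^c(z)=\pm\prod_j\frac{z-b_j}{1+|b_j|}\qquad\text{satisfies}\qquad(g-c)\,t^c\ge0 .
\]
Each factor has absolute value at most $1+|z|$. It also has absolute value at least $|g(z)-c|/\{L(2+|z|)\}$, because $|z-b_j|\ge|g(z)-c|/L$ and $|b_j|\le|z|+|z-b_j|$. Hence
\[
|t^c(z)|\le(1+|z|)^2,\qquad(g(z)-c)\,t^c(z)\ge\frac{|g(z)-c|^3}{L^2(2+|z|)^2}.
\]

Let $Z_i=\alpha^\sT x_i-b$. With probability at least $1-\delta$, $\sum_iZ_i^2\le N/\delta$, and then all the $t^c$ belong to $\cT$. Apply Lemma~\ref{lem:cal} to them and sum \eqref{cal} over the cells. Write $c_i$ for the center of the cell of $i$, and $\sum'$ for the sum over the sets $A'$, which omit at most $\delta^4N$ points. We obtain
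\[
{\sum_i}'\frac{|\eta_i-c_i|^3}{(2+|Z_i|)^2}\le3L^2\delta^3\sum_i(1+|Z_i|)^2 .
\]
H\"older's inequality gives $\sum'_i|\eta_i-c_i|\le(3L^2)^{1/3}\delta\sum_i(2+|Z_i|)^2$, whose mean is at most $13L\delta N$. Adding the omitted points, the clipping and the exceptional events gives $\E|\hat\eta(X)-\eta(X)|\le16L\delta\le\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}

By exchangeability, it suffices to show that a sample of size $n+1$ has at most $21(p+1)/\gamma^2$ leave-one-out errors. Let $H$ and $B$ be computed from this whole sample. At most $p+1$ points change $H$ when deleted. Points of class 1 outside $H$ are classified correctly. We count the errors among the remaining points, and identify forms on $H$ with matrices.

The form $B_*(\tilde x)=(\alpha^\sT x-b)^2$ satisfies every constraint in \eqref{logdet} with slack at least $\gamma/2$. So there is a positive definite feasible form. The feasible set is bounded because class 0 spans $H$, and the maximizer exists and is unique. Let $c_i$ be the right-hand sides in \eqref{logdet}. The optimality conditions give
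\[
B^{-1}=\sum_i(1-2y_i)\lambda_i\tilde x_i\tilde x_i^\sT,\qquad\lambda_i\ge0,\qquad\lambda_i\{B(\tilde x_i)-c_i\}=0 .
\]
Therefore
\begin{equation}\label{mult}
p+1\ge\tr\{B^{-1}(B-B_*)\}\ge\frac\gamma2\sum_i\lambda_i .
\end{equation}

Suppose that the solution $B'$ computed without point $i$ misclassifies it, and put $c'=B'(\tilde x_i)$. Then $\lambda_i>0$, since otherwise $B'=B$. As $B'$ satisfies the other constraints, $\tr\{B^{-1}(B'-B)\}\le\lambda_i|c'-c_i|$. Optimality of $B'$ gives $\tr\{B'^{-1}(B-B')\}\le0$. Adding these yields
\[
\sum_j\frac{(\mu_j-1)^2}{\mu_j}\le\lambda_i|c'-c_i|,
\]
where the $\mu_j$ are the eigenvalues of $B^{-1}B'$. The ratio $c'/c_i$ lies between the extreme eigenvalues, so the left side is at least $(c'-c_i)^2/(c'c_i)$. Since $1+\gamma$ lies between $c_i$ and $c'$,
\[
\lambda_i\ge\Big|\frac1{c_i}-\frac1{c'}\Big|\ge\Big|\frac1{c_i}-\frac1{1+\gamma}\Big|\ge\frac\gamma{10}.
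\]
By \eqref{mult}, there are at most $20(p+1)/\gamma^2$ such points. \qed

\subsection{Solving the Convex Programs}\label{app:convex}

The proofs treat convex programs as solved exactly. In Algorithm~\ref{alg}, an error of $N^{-C}$ in $h^j$ changes only numerical constants in Lemma~\ref{lem:cal}. The ellipsoid method \cite{GLS} reaches this accuracy in time polynomial in the size of the programs, for the following two reasons.

First, (S2) implies $\psi(z)\le\|z\|_2$. So on event (b) of Lemma~\ref{lem:cal}, the feasible set for $h^j$ contains a ball of radius $N^{-C}$, and the squared objective is strongly convex.

Second, \eqref{sdp} implies $\tr B\le2$, which bounds all the moments of $\tilde\E$. The moments of $\mathcal N(0,N^{-C}I)$ are strictly feasible, with a surrounding ball of radius $N^{-O(D)}$.

\end{document}
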